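\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\TTall}{\hat{\mathcal{T}}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\codeg}{codeg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\title{\bfseries\boldmath Sparse Matrix Multiplication over Rings in $O(d^{1.495})$\\ Supported Low-Bandwidth Rounds, for All Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ computers that multiply two $n\times n$ matrices, with each computer sending and receiving one $O(\log n)$-bit message per round. The two inputs and the requested part of the output have at most $d$ entries per row and column. The positions of these entries are known beforehand (the \emph{supported} setting), and local computation is free.

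Gupta et al.\ (SPAA 2022) asked for the least $\alpha$ such that $O(d^\alpha)$ rounds suffice, however large $n$ is. Gupta, Suomela, and Vahidi (2026) recently reached $\alpha\le 3/2$, pointed to $3/2$ as a natural candidate for the answer, and asked whether it can be lowered.

We show that it can. Over every ring whose elements fit in a message, $O(d^{1.495})$ rounds suffice deterministically, for \emph{all} $n$ and $d$. The algorithm only communicates along the sparsity pattern. As a result, in the supported CONGEST model, every edge of an input subgraph can learn how many triangles contain it in $O(d^{0.495})$ rounds, on any network of maximum degree $d$.

We do not use fast matrix multiplication. The savings come from index coding: nodes send sums of polynomially many entries, and three helpers per product jointly cancel the unwanted terms.
\end{abstract}

\section{Introduction}

How much communication does it take to multiply two matrices with $d$ entries per row and column, when their dimension $n$ may be arbitrarily large in comparison with $d$? Gupta, Hirvonen, Korhonen, Studen\'y, and Suomela~\cite{GHKSS} raised this question in the low-bandwidth model, and showed that the obvious $O(d^2)$ rounds are not needed. The best published bound is now $O(d^{3/2})$~\cite{GSV}. In this work we show that \emph{over rings the exponent is strictly below $3/2$}. We define the problem in Section~\ref{ssec:setting} and the models in Section~\ref{ssec:models}, and then state the results.

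\subsection{Setting: uniformly sparse matrices}\label{ssec:setting}

We use the formulation of~\cite{GHKSS}. An instance has three $n\times n$ indicator matrices $\hat A$, $\hat B$, $\hat X$, each with at most $d$ ones in every row and every column. The inputs are matrices $A$ and $B$ that vanish wherever $\hat A$ and $\hat B$, respectively, vanish. The goal is to find
\[
X_{ik}=\sum_j A_{ij}B_{jk}\qquad\text{whenever }\hat X_{ik}=1.
\]
The entries come from a ring, which need not be commutative. Throughout, we assume that one ring element fits in one $O(\log n)$-bit message. Integer inputs of polynomial magnitude are included, as we can compute modulo a large enough number.

\subsection{Supported models}\label{ssec:models}

\paragraph{Low-bandwidth model.}
There are $n$ computers. Computer $i$ starts with row $i$ of $A$ and of $B$, and must end with the requested entries of row $i$ of $X$. In a synchronous round, a computer may send one message to any destination and receive one message. Only rounds are counted.

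\paragraph{CONGEST model.}
Here the computers are the nodes of a network $\Gamma$. In a round, one message may cross each edge of $\Gamma$ in each direction, and no other communication is possible.

\paragraph{Support.}
In the \emph{supported} version of either model, everyone knows $\hat A$, $\hat B$, $\hat X$, and the network beforehand, and may preprocess them at no cost. The values of the entries are the only run-time input. All of our results concern the supported versions.

\subsection{Contributions and prior work}

Table~\ref{tab:bounds} lists the bounds that are independent of $n$. The algorithm of~\cite{GHKSS} finds clusters that contain many elementary products $A_{ij}B_{jk}$ and applies dense matrix multiplication to them. The follow-up~\cite{GKSSV} handles the leftover products faster. Gupta, Suomela, and Vahidi~\cite{GSV} instead cluster the requested output positions, and divide the middle indices $j$ among the computers that serve a cluster. They remark that their exponent $3/2$ is a tempting candidate for the truth, and leave its improvement as a key open question. For $d>n^{2/3}$ one can also do better with the $O(dn^{1/3})$-round algorithm obtained from~\cite{CDKL}, or with dense multiplication~\cite{CKKLPS} when $d$ is close to $n$.

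\begin{table}[t]
\centering
\caption{Upper bounds in the supported low-bandwidth model that hold for all $n$.}\label{tab:bounds}
\medskip
\begin{tabular}{lll}
\toprule
Reference & Rounds & Entries\\
\midrule
trivial & $O(d^2)$ & semirings\\
\cite{GHKSS} & $O(d^{1.927})$, $O(d^{1.907})$ & semirings, fields\\
\cite{GKSSV} & $O(d^{1.867})$, $O(d^{1.832})$ & semirings, fields\\
\cite{GSV} & $O(d^{1.5})$ & semirings\\
this work & $O(d^{1.495})$ & rings, fixed finite semirings\\
\bottomrule
\end{tabular}
\end{table}

Our main result answers the question of~\cite{GSV} for rings.

\begin{theorem}\label{thm:main}
Over any ring whose elements fit in a message, uniformly sparse matrix multiplication has a deterministic $O(d^{1.495})$-round algorithm in the supported low-bandwidth model. The hidden constant does not depend on $n$, $d$, or the ring.
\end{theorem}

No relation between $n$ and $d$ is assumed. The exponent is the same for $d=\sqrt n$, for $d=2^{\sqrt{\log n}}$, and for $d=\log n$. This is possible because the algorithm is local: it never looks for structure in the matrix as a whole. Locality also lets us address another question of~\cite{GHKSS}, namely whether such speedups are available in CONGEST.

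\begin{theorem}\label{thm:congest}
Let $\Gamma$ be a network of maximum degree $d$, and suppose that every one in $\hat A$, $\hat B$, and $\hat X$ corresponds to an edge of $\Gamma$. Over any ring whose elements fit in a message, the requested entries of $AB$ can be computed deterministically in $O(d^{0.495})$ rounds of supported CONGEST on~$\Gamma$.
\end{theorem}

\begin{corollary}\label{cor:triangles}
In supported CONGEST on a network of maximum degree $d$, suppose that a subgraph is revealed at run time, each node learning its incident edges. In $O(d^{0.495})$ rounds, the endpoints of every edge of the subgraph can learn the number of its triangles that contain the edge.
\end{corollary}

For comparison, the trivial CONGEST algorithm takes $O(d)$ rounds, and triangles can be listed without support in $\tilde O(n^{1/3})$ rounds~\cite{CPSZ}. Our algorithm relies on subtraction, so it does not apply to general semirings. Small semirings can be simulated by counting.

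\begin{corollary}\label{cor:semirings}
Theorems~\ref{thm:main} and~\ref{thm:congest} also hold over every fixed finite semiring, such as the Boolean semiring, with a hidden constant that depends on its size.
\end{corollary}

We have chosen the parameters to keep the proof short, and we do not expect $1.495$ to be optimal. We make no claim about the time spent on preprocessing.

\paragraph{Origins of the ideas.}
Dividing the middle indices among helpers that serve many outputs is the strategy of~\cite{GSV}. Sending one sum for the benefit of many users, each of whom has side information about the other summands, is the principle of index coding~\cite{BK} and coded caching~\cite{MN}; it also appears in protocols for pointer jumping~\cite{PRS,BS}. Our labels in Section~\ref{sec:labels} are a probabilistic version of the coordinate-swapping construction of Ruzsa--Szemer\'edi graphs by Alon, Moitra, and Sudakov~\cite{AMS}. Such graphs were applied to coded caching in~\cite{STD}. The three-helper identity is in the spirit of multiplication with replicated secret shares~\cite{Maurer}. Expander decompositions were brought to distributed triangle problems in~\cite{CPSZ}, and our routing uses random intermediate nodes~\cite{VB} and random walks~\cite{GKS}.

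What is new here is a way to use index coding \emph{inside a product}, without anyone decoding the factors, together with a proof that every sparsity pattern supplies the necessary helpers. Alman and Vassilevska Williams~\cite{AV} recently obtained polynomial savings for sequential computation of selected entries of thin matrix products; we do not use their method.

\subsection{Open questions}

\begin{enumerate}
\item What is the optimal exponent over rings? It now lies between $1$ and $1.495$.
\item Can min-plus products with $O(\log n)$-bit weights be computed in $O(d^{3/2-\delta})$ rounds for a fixed $\delta>0$ and all $n$?
\item Without support, is there an $O(d^{2-\delta})$-round algorithm for a fixed $\delta>0$ and all $n$?
\end{enumerate}

\section{Proof overview and key ideas}

We may assume that $d$ exceeds a sufficiently large absolute constant, since otherwise the trivial algorithms suffice. We fix
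\[
\lambda=d^{1/99},\qquad s=\lceil\lambda^{49}\rceil,
\]
and note that
\begin{equation}\label{eq:params}
d\le s^2\lambda\le s^3.
\end{equation}
Our target is $O(s\log^6 d)$ rounds of CONGEST. This is $O(d^{0.495})$, because $49/99<0.495$.

\subsection{Nodes, triangles, and forms}

As in~\cite{GHKSS}, we index the matrices by three disjoint sets $I$, $J$, $K$ of $n$ \emph{nodes} each. A \emph{triangle} is a set $\{i,j,k\}$ with $i\in I$, $j\in J$, $k\in K$ and $\hat A_{ij}=\hat B_{jk}=\hat X_{ik}=1$. Let $\TTall$ be the set of all triangles, and let $G$ be the graph in which two nodes are adjacent if they share a triangle. A node has at most $d$ neighbors in each of the other two parts, and an edge lies in at most $d$ triangles. Requested entries that belong to no triangle are zero and can be ignored.

Until Section~\ref{sec:together} we work in supported CONGEST on $G$. Node $i\in I$ holds row $i$ of $A$ and outputs row $i$ of $X$, and node $j\in J$ holds row $j$ of $B$.

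It is useful to treat the two inputs and the output in the same way. Give each edge $e=\{v,w\}$ of $G$ a formal variable $y_e=y_{vw}$. A \emph{form of $v$} is an integer linear combination of variables $y_{vw}$, where $w$ ranges over the neighbors of $v$ in one part. A linear combination has \emph{type} $A$, $B$, or $X$ if its edges are $I$--$J$, $J$--$K$, or $I$--$K$ edges, respectively.

\subsection{Covering triangles}

\begin{definition}\label{def:transfer}
A \emph{transfer} is a triple $(v,c,f)$, where $v$ and $c$ are adjacent and $f$ is a form of $v$. The \emph{cost} of a set $S$ of transfers is the length of the shortest store-and-forward schedule in $G$ that carries one message from $v$ to $c$ for each $(v,c,f)\in S$, with at most one message per edge, direction, and round.
\end{definition}

Given $S$, a node \emph{knows} its own forms, the forms transferred to it, and all integer linear combinations of such forms of a single type.

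\begin{definition}\label{def:cover}
A set $S$ of transfers \emph{covers} a triangle $\{i,j,k\}$ if $y_{ij}y_{jk}y_{ik}$ is an integer linear combination of products $f_Af_Bf_X$, where in each product the factors have types $A$, $B$, $X$ and are known to a common node.
\end{definition}

The common node may vary from one product to the next, so nobody has to know all three variables of the triangle. Both definitions are symmetric in $I$, $J$, $K$. A union of sets of transfers covers everything that its members cover, and its cost is at most the sum of their costs.

\begin{lemma}\label{lem:evaluate}
If a set $S$ of cost $T$ covers every triangle, then the multiplication problem can be solved in $O(T+1)$ rounds of supported CONGEST on $G$.
\end{lemma}

\begin{proof}
Add up the representations of all triangles and expand the factors of type $X$. This gives
\[
\sum_{\{i,j,k\}\in\TTall}y_{ij}y_{jk}y_{ik}=\sum_c\sum_f F_{c,f}\cdot f .
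\]
Here $f$ ranges over the variables of type $X$ incident to $c$ and over the transfers of type $X$ to $c$, and $F_{c,f}$ is an integer combination of products $f_Af_B$ whose factors $c$ knows. The \emph{owner} of $f$ is $c$ in the first case, and the sender in the second. Comparing the coefficients of $y_{ik}$, we obtain
\begin{equation}\label{eq:coefficient}
\sum_{j:\{i,j,k\}\in\TTall}y_{ij}y_{jk}=\sum_c\sum_f(\text{coefficient of $y_{ik}$ in $f$})\cdot F_{c,f}.
\end{equation}
This is an identity of bilinear forms with integer coefficients. It therefore remains true in any ring after substituting $y_{ij}=A_{ij}$ and $y_{jk}=B_{jk}$, if factors of type $A$ are kept on the left.

In the first round, every input entry is made known to both ends of its edge. Next, the senders evaluate the transferred forms of types $A$ and $B$, and deliver the values in $T$ rounds. Each node $c$ evaluates each $F_{c,f}$ and sends the value to the owner of $f$; running the schedule backwards does this in $T$ rounds. Only forms owned by $i$ or $k$ contain $y_{ik}$. Hence $i$ and $k$ can each compute their part of \eqref{eq:coefficient}, and in the last round $k$ sends its part to $i$.
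\end{proof}

\subsection{Multiplying without decoding}

Suppose that we want the product $ab$, but a helper has only received $a+a_1$ and $b+b_1$, where $a_1$ and $b_1$ are unwanted terms. A second helper that knows $a_1$ and $b_1$ cannot remove the cross terms $ab_1$ and $a_1b$. It can if it also gets noisy copies of $a$ and $b$, at the price of new errors. The new errors involve only unwanted terms, and a third helper removes them.

\begin{lemma}\label{lem:identity}
Let $\{i,j,k\}$ be a triangle, $a=y_{ij}$, and $b=y_{jk}$. Let $a_1,a_2$ be forms of type $A$ and $b_1,b_2$ forms of type $B$. The triangle is covered if there are nodes $c_1,c_2,c_3$ that all know $y_{ik}$, and
\begin{itemize}
\item $c_1$ knows $a+a_1$ and $b+b_1$,
\item $c_2$ knows $a+a_2$, $b+b_2$, $a_1$, and $b_1$,
\item $c_3$ knows $a_1$, $a_2$, $b_1$, and $b_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Multiply the following identity by $y_{ik}$:
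\[
ab=\underbrace{(a+a_1)(b+b_1)}_{c_1}
-\underbrace{\bigl((a+a_2)b_1+a_1(b+b_2)\bigr)}_{c_2}
+\underbrace{\bigl(a_2b_1+a_1b_2-a_1b_1\bigr)}_{c_3}.\qedhere
\]
\end{proof}

\subsection{High-level idea}

This subsection is informal. The difficult instances are those in which every edge lies in about $q=\sqrt d$ triangles. Handling the triangles one at a time costs $q$ messages per edge. Alternatively, we can give the middle indices $q$ colors, and let each node $c\in J$ handle one color for all the $I$--$K$ edges in its neighborhood. Then $c$ needs the $d/q$ entries of that color from each neighbor. Both methods cost $\sqrt d$.

We use a smaller number $s$ of colors. A node $i$ then cannot afford to send a helper all of its entries of one color. It can afford a polynomially small fraction of these entries, together with a limited number of sums. Each sum has many summands, and the helper uses it for many triangles: what is the wanted term $a$ for one triangle is part of the unwanted term $a_1$ for the others. These triangles have different second and third helpers. We must group them so that, for each triangle, all the unwanted summands are among the few entries that its later helpers receive individually.

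Section~\ref{sec:labels} constructs the labels that define this grouping. Section~\ref{sec:routing} shows how to spread uneven traffic over the network. Section~\ref{sec:halving} is the main step: on an arbitrary instance, it halves the bound on the number of uncovered triangles per edge. Section~\ref{sec:together} iterates this step.

\section{Finding labels}\label{sec:labels}

Each helper will have a random label $\sigma$ and each middle index a random label $\varphi$. A helper receives an entry individually if $\sigma$ \emph{sees} $\varphi$. Entries will be added together when the corresponding pairs $(\sigma,\varphi)$ have the same value of a function $Z$. We need seeing to be rare in general, but almost certain between two pairs with the same value of $Z$.

\begin{lemma}\label{lem:labels}
For every $m\ge1$ there are a finite set $\Omega$, a relation ``sees'' on $\Omega$, and a function $Z$ on $\Omega\times\Omega$ with at most $M=28\lambda^{23}$ values, with the following properties. Let $(\sigma,\varphi)$ be uniform in $\Omega\times\Omega$, and let $(\sigma',\varphi')$ be uniform among the pairs with $Z(\sigma',\varphi')=Z(\sigma,\varphi)$. Then
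\begin{enumerate}[label=(\alph*)]
\item $\Pr[\sigma\text{ sees }\varphi]\le\sqrt m/\lambda$, and
\item $\Pr[\sigma\text{ does not see }\varphi']\le 1/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa$ be the least integer with $(343/256)^{\kappa}\ge\lambda^2$, and let $\Omega=\{1,\dots,7\}^\kappa$. Let $Z(\sigma,\varphi)$ record, for each coordinate, the unordered pair of symbols that $\sigma$ and $\varphi$ have there. There are $28^\kappa$ values. Since $28^2<(343/256)^{23}$, we have
\[
28^{\kappa-1}\le(343/256)^{23(\kappa-1)/2}<\lambda^{23}.
\]

Given $(\sigma,\varphi)$, each coordinate of $\varphi'$ is copied from $\sigma$ or from $\varphi$ according to an independent fair coin. Hence the coordinates of $(\sigma,\varphi')$ are independent. In each of them, a given pair of equal symbols has probability $4/49$, and a given pair of different symbols has probability $1/98$.

Let $D$ be the density of the law of $(\sigma,\varphi')$ with respect to the uniform law on $\Omega\times\Omega$. It has a factor $4$ for each agreeing coordinate and a factor $1/2$ for each other coordinate. Therefore
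\[
\E\bigl[D(\sigma,\varphi)^{1/3}\bigr]=\beta^\kappa,\qquad\text{where}\quad
\beta=\tfrac17\,4^{1/3}+\tfrac67\,2^{-1/3}=\tfrac87\,2^{-1/3}.
\]
Note that $\beta^3=256/343$, so $\beta^{3\kappa/2}\le1/\lambda$.

Put $\rho=(m\beta^\kappa)^{-3/2}$, and say that $\sigma$ sees $\varphi$ if $D(\sigma,\varphi)>\rho$. By Markov's inequality, the probability in (a) is at most
\[
\rho^{-1/3}\beta^\kappa=\sqrt m\,\beta^{3\kappa/2}\le\sqrt m/\lambda.
\]
The probability in (b) is
\[
\E\bigl[D(\sigma,\varphi)\,\mathbf 1\{D(\sigma,\varphi)\le\rho\}\bigr]\le\rho^{2/3}\beta^\kappa=1/m.\qedhere
\]
\end{proof}

\section{Spreading the traffic}\label{sec:routing}

Our transfers will use a random subset of the edges heavily and the other edges not at all. In this section we use standard expander arguments to even out such traffic. We keep the expanders small, so that all overheads are polylogarithmic in $d$ rather than in $n$.

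The \emph{volume} $\vol(U)$ of a set of nodes in a graph is the sum of their degrees. A graph has \emph{conductance} at least $\Phi$ if at least $\Phi\vol(U)$ edges leave each set $U$ that has at most half of the total volume. Fix $\Phi=1/(8\log_2(2d))$.

\begin{definition}
An \emph{expander} is a nonempty subgraph of $G$ with at most $2d$ nodes, minimum degree at least $s$, and conductance at least $\Phi$.
\end{definition}

Fix a maximal family $\HH$ of edge-disjoint expanders, and let $G_0$ consist of the edges that belong to none of them.

\begin{lemma}\label{lem:leftover}
The triangles with an edge in $G_0$ can be covered at cost at most $4s$.
\end{lemma}

\begin{proof}
We first show that a subgraph $F$ of $G$ with $N\le2d$ nodes and more than $2sN$ edges contains an expander. Apply the following two operations for as long as possible, always using the current degrees. Delete a node of degree less than $s$. Or, if a set $U$ violates the conductance condition within its connected component, delete the edges that leave $U$.

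The first operation removes at most $sN<|E(F)|/2$ edges in total. For the second, charge $\Phi$ to each of the $\vol(U)$ edge ends in $U$. Each charge at least halves the volume of the component containing that end, so no end is charged more than $\log_2(4d^2)$ times. Thus the second operation removes at most $2|E(F)|\,\Phi\log_2(4d^2)=|E(F)|/2$ edges. Some edge survives, and its component is an expander.

By maximality of $\HH$, every nonempty subgraph of $G_0$ on at most $2d$ nodes therefore has a node of degree at most $4s$. For each node $c$, consider the subgraph of $G_0$ induced by the neighbors of $c$ in $G$. By repeatedly removing a node of smallest degree, orient it with outdegree at most $4s$. Each neighbor of $c$ transfers the variables of its outgoing edges directly to $c$. Now $c$ knows all three variables of every triangle in which the edge opposite to $c$ belongs to $G_0$.
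\end{proof}

\begin{lemma}\label{lem:routing}
Let $H$ be an expander and $L\ge1$. Consider messages between nodes of $H$, such that each node $v$ is the source or destination of at most $L\deg_H(v)$ of them. They can be delivered by a store-and-forward schedule in $H$ of length $O(L\log^4d)$.
\end{lemma}

\begin{proof}
Let $P$ be the lazy random walk on $H$ and $\pi$ its stationary distribution. The conductance bound of Sinclair and Jerrum~\cite{SJ} states that
\[
\bigl|P^\ell(v,w)/\pi(w)-1\bigr|\le(1-\Phi^2/8)^\ell\big/\min_x\pi(x).
\]
Since $\min_x\pi(x)\ge1/(4d^2)$, there is $\ell=O(\log^3d)$ with $P^\ell(v,w)\ge\pi(w)/2$ for all $v,w$.

Independently for each message, choose $w$ according to $\pi$. Then choose $\ell$-step walks from the source and from the destination, both conditioned to end at $w$. The message will follow the first walk and then the reverse of the second. For either walk, each trajectory is at most twice as likely as it is for an unconditioned walk.

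If at most $L\deg_H(v)$ unconditioned walks start from each $v$, then the same bound holds for the expected number of walks at $v$ at every later step. So in each of our $2\ell$ steps, the expected number of messages that cross a given edge is $O(L)$. By a Chernoff bound and a union bound over the $O(d^2\ell)$ pairs of an edge and a step, there is an outcome in which all these numbers are $O(L+\log d)$. We allot that many rounds to each step.
\end{proof}

\section{Halving the number of triangles per edge}\label{sec:halving}

We now come to the main step.

\begin{lemma}\label{lem:halving}
Let $s\le q\le d$. Let $\TT\subseteq\TTall$ be a set of triangles with no edge in $G_0$, such that every edge lies in at most $q$ triangles of $\TT$. There is a set of transfers of cost $O(s\log^5d)$ such that every edge lies in at most $q/2$ uncovered triangles of $\TT$.
\end{lemma}

By symmetry, it suffices to obtain the conclusion for the $I$--$K$ edges; we then take the union of three such sets of transfers. For an $I$--$K$ edge $e$, let $J_e=\{j\in J: e\cup\{j\}\in\TT\}$. The hypothesis gives $|J_e|\le q$. It also gives that, for fixed $v\in I\cup K$ and $c\in J$, at most $q$ of the $I$--$K$ edges $e\ni v$ have $c\in J_e$. Set
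\[
m=q/s,\qquad p=1/\sqrt m,\qquad h=s\sqrt m.
\]
We will use each edge with probability about $p$, and assign $O(h)$ transfers to it if we do. We have
\begin{equation}\label{eq:relations}
pq=h,\qquad ph=s,\qquad p^2/s=1/q,\qquad ps\ge1,
\end{equation}
where the last inequality follows from $q\le d\le s^3$. Fix $\Omega$, $Z$, and ``sees'' by applying Lemma~\ref{lem:labels} with this $m$.

\subsection{Finding teams of helpers}

The triangles that share a sum need to have different later helpers, so that their labels are independent. This fails if the sets $J_e$ around a node overlap too much. But in that case the same entries are wanted for many edges, and it is cheap to send them uncoded. The following notion separates the two situations.

For $v\in I\cup K$ and distinct $x,x'\in J$, let $\codeg_v(x,x')$ be the number of $I$--$K$ edges $e\ni v$ with $x,x'\in J_e$. The pair $\{x,x'\}$ is \emph{heavy at $v$} if
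\[
\codeg_v(x,x')>
\begin{cases}
m^{3/2}&\text{when }m<\lambda^2,\\
0&\text{when }m\ge\lambda^2,
\end{cases}
\]
and \emph{light at $v$} otherwise.

\begin{observation}\label{obs:heavy}
For fixed $v$ and $x$, at most $sh$ pairs $\{x,x'\}$ are heavy at $v$.
\end{observation}

\begin{proof}
We have $\sum_{x'}\codeg_v(x,x')\le q^2$. If $m<\lambda^2$, this gives the bound $q^2/m^{3/2}=sh$. If $m\ge\lambda^2$, we use that $x'$ must be a neighbor of $v$, and $d\le s^2\lambda\le sh$ by \eqref{eq:params}.
\end{proof}

\begin{definition}
A \emph{team} is a tuple $\gamma=(e,c_0,c_1,c_2,c_3)$, where $e$ is an $I$--$K$ edge and $c_0,\dots,c_3$ are distinct nodes of $J_e$, such that for each $v\in e$ the six pairs $\{c_r,c_t\}$ are either all heavy at $v$ or all light at $v$. We call $\gamma$ \emph{heavy} or \emph{light at $v$} accordingly. It is a team \emph{for} the triangle $e\cup\{c_0\}$.
\end{definition}

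Thus $c_0$ is the middle index, and $c_1,c_2,c_3$ are candidates for the helpers of Lemma~\ref{lem:identity}. A team may be heavy at one end of $e$ and light at the other. If $m\ge\lambda^2$, no team is light at either end.

By Ramsey's theorem, there is a constant $\nu$ such that every $4$-coloring of the pairs of a $\nu$-element set has a $4$-element subset whose pairs all have one color. Let $\eta=1/\bigl(64\binom\nu4\bigr)$. Call a triangle of $\TT$ \emph{rich} if there are at least $\eta q^3$ teams for it.

\begin{lemma}\label{lem:rich}
Every $I$--$K$ edge $e$ lies in at most $q/2$ triangles of $\TT$ that are not rich.
\end{lemma}

\begin{proof}
Let $Y\subseteq J_e$ be the set of middle indices of these triangles, and suppose that $|Y|>q/2$. As $d$ is large and $q\ge s$, we have $|Y|\ge\nu$ and $|Y|-3\ge q/4$. Color each pair in $Y$ by the set of ends of $e$ at which it is heavy. Averaging over the $\nu$-element subsets of $Y$ shows that at least $\binom{|Y|}4/\binom\nu4$ of the $4$-element subsets are monochromatic. Each of them gives $24$ teams. Hence there are at least $|Y|(q/4)^3/\binom\nu4=|Y|\,\eta q^3$ teams with $c_0\in Y$, and one of the triangles is rich, a contradiction.
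\end{proof}

\subsection{One random set of transfers}\label{ssec:experiment}

A \emph{port} is a triple $(v,c,r)$, where $v\in I\cup K$ and $c\in J$ share a triangle of $\TT$, and $r\in\{1,2,3\}$ is the \emph{role}. The port \emph{belongs to} the unique expander of $\HH$ that contains the edge $\{v,c\}$. We make the following choices, all independently:
\begin{itemize}
\item Each $x\in J$ gets uniform \emph{colors} $\chi_0(x),\dots,\chi_3(x)\in\{1,\dots,s\}$.
\item Each port is \emph{open} with probability $p$.
\item Each $x\in J$ gets uniform \emph{labels} $\sigma_2(x),\sigma_3(x),\varphi_2(x),\varphi_3(x)\in\Omega$.
\item For each team $\gamma$, end $v$ of its edge, and $r\in\{1,2\}$, we draw a uniform $\theta(\gamma,v,r)\in[0,1)$.
\end{itemize}
A team $(e,c_0,\dots,c_3)$ is \emph{live} if $\chi_0(c_0)=\chi_1(c_1)=\chi_2(c_2)=\chi_3(c_3)$ and its six ports $(v,c_r,r)$, for $v\in e$ and $r\in\{1,2,3\}$, are open. By \eqref{eq:relations}, each helper has the required color and two open ports with probability $1/q$. So a team is live with probability $q^{-3}$.

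\paragraph{Buckets.}
For $r\in\{1,2\}$, the \emph{$r$-key} of a team is the tuple
\[
\bigl(Z(\sigma_t(c_t),\varphi_t(c_0))\bigr)_{r<t\le3}.
\]
It takes at most $M^2$ values, and its distribution $\mu_r$ is the same for every team. For a possible $r$-key $z$, let
\[
N_r(z)=\bigl\lceil1000\,\bigl(h\mu_r(z)+m^2\bigr)\bigr\rceil .
\]
If $\gamma$ has $r$-key $z$, its \emph{tag} at $(v,r)$ is $\lfloor\theta(\gamma,v,r)N_r(z)\rfloor$.

Consider a port $(v,c,r)$ with $r\le2$. Take all live teams that have $v\in e$ and $c_r=c$ and are light at $v$. Partition them into \emph{buckets} according to their $r$-key and their tag at $(v,r)$. The \emph{sum} of a bucket is the form $\sum y_{vc_0}$, with one summand for each team in it.

\paragraph{Transfers.}
The \emph{list} of a port $(v,c,r)$ consists of the following forms of $v$:
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $y_e$, for each $I$--$K$ edge $e=\{v,w\}$ such that $c\in J_e$ and $(w,c,r)$ is open;
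\item $y_{vx}$, for each $x$ such that $\chi_0(x)=\chi_r(c)$ and $\{x,c\}$ is heavy at $v$;
\item if $r\ge2$: $y_{vx}$, for each neighbor $x\in J$ of $v$ such that $\chi_0(x)=\chi_r(c)$ and $\sigma_r(c)$ sees $\varphi_r(x)$;
\item if $r\le2$: the sum of each bucket of the port.
\end{enumerate}
A port $(v,c,r)$ that belongs to $H$ is \emph{usable} if it is open and
\begin{itemize}
\item items (F1)--(F3) contribute at most $600h$ forms to its list, and
\item each $u\in\{v,c\}$ is incident to at most $300p\deg_H(u)$ open ports of role $r$ that belong to $H$.
\end{itemize}
Let $S$ consist of the transfers $(v,c,f)$ for all usable ports $(v,c,r)$ and all $f$ on their lists.

\begin{lemma}\label{lem:cost}
For every outcome of the random choices, $S$ has cost $O(s\log^4d)$.
\end{lemma}

\begin{proof}
If $m\ge\lambda^2$, there are no buckets. Otherwise
\[
m^2M^2\le\sqrt m\cdot\lambda^3\cdot784\lambda^{46}\le784h,
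\]
so a port has at most $\sum_zN_r(z)\le1000h+1001m^2M^2=O(h)$ buckets. In both cases, the list of a usable port has $O(h)$ forms.

A node $u$ is incident to at most $900p\deg_H(u)$ usable ports that belong to $H$. Since $ph=s$, these ports produce $O(s\deg_H(u))$ transfers. Apply Lemma~\ref{lem:routing} with $L=O(s)$. The expanders are edge-disjoint, so their schedules run in parallel.
\end{proof}

\subsection{Most live teams succeed}

Let $\gamma=(e,c_0,\dots,c_3)$ and $\gamma'=(e',c'_0,\dots,c'_3)$ be different teams, let $v\in e$, and let $r\in\{1,2\}$. We say that $\gamma'$ \emph{spoils} $\gamma$ at $(v,r)$ if they lie in the same bucket of the port $(v,c_r,r)$, and $\sigma_t(c_t)$ does not see $\varphi_t(c'_0)$ for some $t>r$. A team \emph{succeeds} if it is live, its six ports are usable, and no team spoils it.

\begin{lemma}\label{lem:success-covers}
If a team for a triangle succeeds, then $S$ covers the triangle.
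\end{lemma}

\begin{proof}
Let the team be $(e,c_0,\dots,c_3)$, with $e=\{i,k\}$ and $c_0=j$. We check the conditions of Lemma~\ref{lem:identity}. All three helpers receive $y_{ik}$ by (F1).

If the team is heavy at $i$, take $a_1=a_2=0$. The helpers $c_1$ and $c_2$ receive $a=y_{ij}$ by (F2).

If the team is light at $i$, then for $r=1,2$ write the sum of its bucket at the port $(i,c_r,r)$ as $a+a_r$. The helper $c_r$ receives this sum by (F4). Each summand $y_{ix}$ of $a_r$ comes from another live team with the same helper $c_r$ in role $r$. Hence $\chi_0(x)=\chi_r(c_r)=\chi_t(c_t)$ for all $t>r$. As the other team does not spoil ours, $\sigma_t(c_t)$ sees $\varphi_t(x)$ for all $t>r$. So every $c_t$ with $t>r$ receives $y_{ix}$ by (F3), and therefore knows $a_r$.

The same argument at $k$ provides $b_1$ and $b_2$.
\end{proof}

\begin{lemma}\label{lem:success}
For every team $\gamma$, we have $\Pr[\gamma\text{ succeeds}\mid\gamma\text{ is live}]\ge1/2$.
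\end{lemma}

\begin{proof}
Let $\gamma=(e,c_0,\dots,c_3)$. Condition on $\gamma$ being live with any particular common color. This fixes four colors and six ports. All other choices remain independent, with their original distributions. Probabilities and expectations in this proof are conditional on this event.

\medskip\noindent\emph{Unusable ports.}
Consider one of the six ports. The expected number of forms from (F1) is at most $1+pq=1+h$. For (F2) it is at most $1+sh/s=1+h$, by Observation~\ref{obs:heavy}. For (F3) it is at most
\[
1+\frac ds\cdot\frac{\sqrt m}\lambda\le1+h,
\]
by Lemma~\ref{lem:labels}(a) and \eqref{eq:params}. The total is at most $6h$. At either end $u$ of the port, the expected number of open ports of the same role in the same expander $H$ is at most $2+p\deg_H(u)\le3p\deg_H(u)$, because $p\deg_H(u)\ge ps\ge1$. By Markov's inequality, the port is unusable with probability at most $0.03$. The six ports together contribute at most $0.18$.

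\medskip\noindent\emph{Spoiling.}
Fix $r\in\{1,2\}$ and an end $v\in e$ at which $\gamma$ is light. A team $\gamma'\ne\gamma$ can spoil $\gamma$ at $(v,r)$ only if $v\in e'$ and $c'_r=c_r$. Call such a team \emph{fresh} if $c'_t\ne c_t$ for all $t\in\{0,1,2,3\}\setminus\{r\}$, and \emph{overlapping} otherwise. If $e'=\{v,w'\}\ne e$, then $\gamma'$ can be live only if $(w',c_r,r)$ is open, which has probability $p$. The conditions for being live that concern different positions $t$ involve disjoint random choices.

We first count fresh teams. Fix $e'$. There are at most $q$ choices for $c'_0$, each of the right color with probability $1/s$. For each of the two helper roles other than $r$ there are at most $q$ choices, each of which has the right color and open ports with probability $1/q$. There are at most $q$ choices for $e'\ne e$. So the expected number of live fresh teams is at most
\[
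m+qpm\le2hm.
\]

For a fresh team $\gamma'$, the labels in its $r$-key are independent of the labels in the $r$-key of $\gamma$. Labels and tags are also independent of which teams are live. Let $g(z)$ be the probability, given that both $r$-keys equal $z$, that $\sigma_t(c_t)$ does not see $\varphi_t(c'_0)$ for some $t>r$. Lemma~\ref{lem:labels}(b) and a union bound over $t$ give $\sum_z\mu_r(z)g(z)\le2/m$. Given that $\gamma'$ is live, it therefore spoils $\gamma$ at $(v,r)$ with probability at most
\[
\sum_z\frac{\mu_r(z)^2g(z)}{N_r(z)}\le\frac1{1000h}\sum_z\mu_r(z)g(z)\le\frac2{1000hm}.
\]
All fresh teams together contribute at most $0.004$.

We next count overlapping teams. For such a team, $J_{e'}$ contains $c_r$ and one of the three other nodes $c_t$. Since $\gamma$ is light at $v$, there are at most $3m^{3/2}$ choices for $e'$. Repeat the count above, now also allowing $c'_t=c_t$ in each position. For $e'=e$, the expected number of live teams is at most $(1+m)\cdot2\cdot2\le8m$. For each other $e'$ it is at most $8pm$. In total, the expected number of live overlapping teams is at most
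\[
8m+3m^{3/2}\cdot8pm\le32m^2.
\]
Whatever the labels are, two different teams with the same key get the same tag with probability at most $1/(1000m^2)$. All overlapping teams together thus contribute at most $0.032$.

\medskip
There are at most four pairs $(v,r)$. Hence $\gamma$ fails with probability at most
\[
0.18+4\,(0.004+0.032)<1/2.\qedhere
\]
\end{proof}

\subsection{Covering all rich triangles}

\begin{lemma}\label{lem:constant}
For every rich triangle, some team for it succeeds with probability at least $\eta^2/32$.
\end{lemma}

\begin{proof}
Let $W$ be the number of live teams for the triangle, and $W'\le W$ the number of those that succeed. By Lemma~\ref{lem:success}, $\E[W']\ge\eta q^3\cdot q^{-3}/2=\eta/2$.

Condition on one team $\gamma$ for the triangle being live. In each of the three helper roles, a team either has the same node as $\gamma$, or has one of at most $q$ other nodes, each of which has the right color and open ports with probability $1/q$. So $\E[W\mid\gamma\text{ is live}]\le2^3$. There are at most $q^3$ teams for the triangle, and thus
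\[
\E[W^2]=\sum_\gamma q^{-3}\,\E[W\mid\gamma\text{ is live}]\le8.
\]
By the Cauchy--Schwarz inequality, $\Pr[W'>0]\ge\E[W']^2/\E[W^2]\ge\eta^2/32$.
\end{proof}

A union bound over all triangles would cost a factor of $\log n$. As in~\cite{GHKSS}, we avoid it with the Lov\'asz Local Lemma (see~\cite{AS}). It states that if each of finitely many events has probability at most $\varepsilon$ and is mutually independent of all but at most $\Delta$ of the others, and $\mathrm e\,\varepsilon(\Delta+1)\le1$, then with positive probability none of them occurs.

\begin{proof}[Proof of Lemma~\ref{lem:halving}]
Run the experiment of Section~\ref{ssec:experiment} independently $\lceil C\ln d\rceil$ times, for a constant $C$. For each rich triangle, consider the bad event that no team for it succeeds in any run. By Lemma~\ref{lem:constant}, it has probability at most $d^{-C\eta^2/32}$.

Whether a team with edge $e$ succeeds is determined by the choices made for nodes, ports, and teams that lie within distance $2$ of $e$ in $G$. As $G$ has maximum degree at most $2d$, each bad event shares random choices with only $d^{O(1)}$ others. For a large enough absolute constant $C$, the Local Lemma gives an outcome with no bad event.

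Take the union of the sets $S$ from all runs. It has cost $O(s\log^5d)$ by Lemma~\ref{lem:cost}, and it covers every rich triangle by Lemma~\ref{lem:success-covers}. By Lemma~\ref{lem:rich}, every $I$--$K$ edge lies in at most $q/2$ uncovered triangles of $\TT$. Applying the same construction to $\TT$ with the parts permuted handles the $I$--$J$ and $J$--$K$ edges.
\end{proof}

\section{Putting things together}\label{sec:together}

\begin{lemma}\label{lem:tripartite}
The multiplication problem can be solved deterministically in $O(d^{49/99}\log^6d)$ rounds of supported CONGEST on $G$.
\end{lemma}

\begin{proof}
First cover the triangles with an edge in $G_0$, using Lemma~\ref{lem:leftover}. Every edge lies in at most $d$ of the remaining triangles. Apply Lemma~\ref{lem:halving} to the currently uncovered triangles with $q=d,d/2,d/4,\dotsc$, for as long as $q\ge s$. These $O(\log d)$ applications cost $O(s\log^6d)$ in total.

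Every edge now lies in fewer than $s$ uncovered triangles. For each uncovered triangle $\{i,j,k\}$, add the transfer $(i,j,y_{ik})$. These transfers cost at most $s$, and they let $j$ know all three variables of the triangle. All triangles are now covered, and Lemma~\ref{lem:evaluate} applies.

The transfers, the schedule, and the integer coefficients of Lemma~\ref{lem:evaluate} form a finite object whose validity can be checked from the support alone. Randomness was used only to prove that this object exists. All nodes find the same one by exhaustive search during preprocessing, so the algorithm is deterministic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let each computer simulate the three nodes of $G$ that carry its index. In one round of CONGEST on $G$, a computer sends at most $6d$ messages and receives at most $6d$ messages, in a pattern that is known in advance. By K\H{o}nig's edge-coloring theorem, the bipartite multigraph of senders and receivers is a union of $6d$ matchings. Each matching takes one low-bandwidth round. With Lemma~\ref{lem:tripartite} we obtain $O(d^{148/99}\log^6d)=O(d^{1.495})$ rounds.
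\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:congest}]
Use the same assignment of nodes to computers. Every edge of $G$ lies over an edge of $\Gamma$, and at most six edges of $G$ lie over any one edge of $\Gamma$. So a round on $G$ takes $O(1)$ rounds on $\Gamma$, and the claim follows from Lemma~\ref{lem:tripartite}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:triangles}]
Let $\hat A=\hat B=\hat X$ be the adjacency matrix of the network, and let $A=B$ be the adjacency matrix of the subgraph. Apply Theorem~\ref{thm:congest} over the integers modulo $d+1$. The entry $X_{ik}$ counts the common neighbors of $i$ and $k$ in the subgraph, and this count is at most~$d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:semirings}]
For each pair $(a,b)$ of nonzero elements of the semiring, multiply the $0/1$ matrices that mark the entries $A_{ij}=a$ and $B_{jk}=b$, over the integers modulo $d+1$. For each requested position $(i,k)$, computer $i$ learns how many indices $j$ have $A_{ij}=a$ and $B_{jk}=b$. Addition in a semiring is commutative, so these counts determine $X_{ik}$.
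\end{proof}

\end{document}
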